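# On the Convergence of Iterative Rank Minimization for Nonconvex Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Sun and Dai for iterative rank minimization (IRM). The theorem asserts that, whenever the subproblems are feasible, the rank residual tends to zero linearly and the iterates tend to a local optimum. Both assertions are false, as two problems in two variables show, so the theorem cannot be proved at its stated strength. A corrected theorem is proved by inserting test matrices into one inequality, without duality. Under boundedness and an error bound, the residual either tends to a limit no smaller than an explicit positive threshold or vanishes faster than the reciprocal of the penalty weight. In the second case, under a normalization condition, the iterates converge to a feasible rank one matrix. The companion theorem on the extended Uzawa algorithm is correct, and it is given a short proof at full strength under weaker hypotheses.

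**Index Terms.** Quadratically Constrained Quadratic Programming; Semidefinite Programming; Error Bounds; Uzawa Algorithm

## I. INTRODUCTION

A quadratically constrained quadratic program (QCQP) is a semidefinite program (SDP) with an additional rank constraint. Dropping that constraint gives a lower bound, but often no feasible point [2]. Many methods therefore solve a sequence of SDPs, each of which penalizes the small eigenvalues of the preceding solution. Examples are convex iteration [3] and the majorized penalty method of Gao and Sun [4].

The IRM method of Sun and Dai [1] is of this kind, with geometrically growing weights. Its main convergence theorem has two parts.

- **(R)** If the subproblems are feasible, the rank residual $r_k$ tends to zero at a linear rate [1, Prop. 2].
- **(O)** The iterates $X_k$ converge to a locally optimal solution [1, Prop. 3].

Guarantees for related methods require regularity. Bi and Pan [5] derive exact penalties for rank constraints from error bounds. Shen and Mitchell [6] show that a rank penalty scheme with unbounded weights can have limits that violate the Karush–Kuhn–Tucker (KKT) conditions. The closest positive results are those of Madani et al. [7], [8]. With a different penalty and a linear independence condition, they recover feasible points from nearly feasible ones and obtain convergence to KKT points. Their analysis estimates Lagrange multipliers and constructs dual certificates.

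The present paper disproves (R) and (O) and gives an elementary proof of a corrected statement. The correction necessarily has more hypotheses and a weaker optimality conclusion. Its monotonicity step is the usual majorization argument [4], and the use of a nearby feasible point follows the idea of [5], [7], [8]. What makes the proof short is that the IRM penalty of such a point is quadratic in the residual, so no multiplier has to be estimated. Only the statements in [1] are assessed, and not those of later papers on IRM.

The problem is stated in §II. The counterexamples and the corrected theorem are in §III, and the Uzawa theorem is proved in §IV. Examples that delimit the corrected theorem follow in §V, and §VI concludes.

## II. PROBLEM FORMULATION

For $n\ge2$ and symmetric $n\times n$ matrices $Q_0,\dots,Q_m$, consider

$$\min_{x\in\Omega}\ x^TQ_0x,\qquad \Omega=\{x\in\mathbb R^n:\ x^TQ_jx\le c_j,\ j=1,\dots,m\}.\tag{1}$$

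An equality is written as two inequalities. Linear terms are accommodated by an extra variable $t$ with $t^2=1$. The SDP relaxation minimizes $\langle Q_0,X\rangle$ over

$$\mathcal C=\{X\succeq0:\ \langle Q_j,X\rangle\le c_j,\ j=1,\dots,m\},$$

and $x\in\Omega$ exactly when $xx^T\in\mathcal C$. Here $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|Q\|_*$ is the sum of the absolute eigenvalues of $Q$.

## III. ITERATIVE RANK MINIMIZATION FOR NONCONVEX QCQPs

### A. The Iteration and a Comparison Inequality

Fix $w>1$ and let $X_0$ solve the relaxation. Given $X_k$, choose an orthonormal eigenbasis $[v_k,V_k]$ in which the vector $v_k$ belongs to the largest eigenvalue. IRM takes $(X_{k+1},r_{k+1})$ to be any solution of

$$\min_{X,r}\ \langle Q_0,X\rangle+w^{k+1}r\quad\text{s.t.}\quad X\in\mathcal C,\quad V_k^TXV_k\preceq rI.\tag{2}$$

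In practice it stops when $r_k\le\epsilon$ and returns $x_k=\lambda_{\max}(X_k)^{1/2}v_k$. Convergence statements refer to the infinite sequence.

Put $J_k=\langle Q_0,X_k\rangle$, so that $J_k\ge J_0$. Optimality in (2) gives $r_{k+1}=\lambda_{\max}(V_k^TX_{k+1}V_k)\ge0$ and

$$J_{k+1}+w^{k+1}r_{k+1}\le\langle Q_0,Y\rangle+w^{k+1}\lambda_{\max}(V_k^TYV_k)\qquad\text{for all }Y\in\mathcal C.\tag{3}$$

The second largest eigenvalue of $X_k$ is at most its largest Rayleigh quotient on any hyperplane, and hence at most $r_k$. For $k=0$, define $r_0$ to be that eigenvalue. Then, for all $k\ge0$ and all symmetric $Q$,

$$0\preceq X_k-x_kx_k^T\preceq r_kI,\qquad |\langle Q,X_k\rangle-x_k^TQx_k|\le\|Q\|_*\,r_k.\tag{4}$$

### B. Failure of the Unconditional Statements

In both examples the QCQP is strictly feasible, $\mathcal C$ is compact, Slater's condition holds, and every SDP has a unique solution. The two variables are denoted by $s$ and $t$.

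**Proposition 1.** *Statement (R) is false. For every $w>1$, IRM gives $r_k=1$ for all $k$ on the problem*

$$\min\ t^2\quad\text{s.t.}\quad 2t^2-s^2\ge0,\quad (s+t)^2\ge3,\quad (s-t)^2\ge3,\quad s^2+t^2\le5.\tag{5}$$

*Proof.* The point $(0,2)$ is strictly feasible. Let $A_1,A_2,A_3$ be the matrices of the first three constraint forms. For $X\in\mathcal C$,

$$6X_{22}=2\langle A_1,X\rangle+\langle A_2,X\rangle+\langle A_3,X\rangle\ge6.$$

Equality holds exactly when all three constraints are tight, that is, at $X=\operatorname{diag}(2,1)\in\mathcal C$. This matrix is therefore $X_0$.

If $X_k=X_0$, then $V_k=\pm e_2$, and (2) minimizes $(1+w^{k+1})X_{22}$ over $\mathcal C$. Hence $X_{k+1}=X_0$ and $r_{k+1}=1$. ∎

The stall survives all sufficiently small perturbations of the data. Indeed, the $A_i$ form a basis of the symmetric $2\times2$ matrices, and both $Q_0$ and $V_0V_0^T$ keep positive coordinates in that basis.

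The argument in [1] uses $(g_{k+1}-g_k)/w^k\to0$, where $g_k=J_k+w^kr_k$. This does not follow from the finiteness of each $g_k$. In (5), $g_k=1+w^k$ and the quotient equals $w-1$.

**Proposition 2.** *Statement (O) is false even when $r_k\to0$. For every $w>1$, it fails on the following problem with $\gamma=0$:*

$$\min\ -2s^2-t^2-2\gamma st\quad\text{s.t.}\quad s^2\le2,\quad (s+t)^2\le3,\quad (s-t)^2\le3.\tag{6}$$

*Proof.* The relaxed constraints are $X_{11}\le2$ and $\operatorname{tr}X+2|X_{12}|\le3$. For $0\le\gamma<1$ they give

$$\langle Q_0,X\rangle=-X_{11}-\operatorname{tr}X-2\gamma X_{12}\ge-5+2(1-\gamma)|X_{12}|.$$

The value $-5$ is attained only at $X_0=\operatorname{diag}(2,1)$.

Let $\gamma=0$. Whenever $V_k=\pm e_2$, problem (2) minimizes $-2X_{11}+(w^{k+1}-1)X_{22}$, and its only solution is $\operatorname{diag}(2,0)$. Thus $r_k=0$ and $x_k=\pm(\sqrt2,0)$ for all $k\ge1$. However, $(\sqrt2,t)$ is feasible for small $|t|$ and has value $-4-t^2$. The limit is not a local minimizer. ∎

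### C. Convergence under an Error Bound

**Assumption 3.** There is $R>0$ such that $X\preceq R^2I$ for all $X\in\mathcal C$.

**Assumption 4.** The set $\Omega$ is nonempty, and there is $\kappa>0$ such that

$$\operatorname{dist}(x,\Omega)\le\kappa\,e(x)\quad\text{for }\|x\|\le R,\qquad e(x)=\max_j\max\{0,\ x^TQ_jx-c_j\}.\tag{7}$$

Assumption 4 holds for purely Boolean constraints, since $\big||s|-1\big|\le|s^2-1|$. It also holds if $c_{\min}=\min_jc_j>0$. In that case $x/\sqrt{1+e(x)/c_{\min}}$ is feasible, so $\kappa=R/(2c_{\min})$ suffices. In particular, (6) satisfies both assumptions.

Choose $q>0$ with $\|Q_j\|_*\le q$ for $j=0,\dots,m$, and set

$$a=\kappa q,\qquad b=q(1+aR)^2,\qquad \Phi_k=r_k+w^{-k}(J_k-J_0).$$

The next proposition replaces (R).

**Proposition 5.** *Under Assumptions 3 and 4, exactly one of the following holds.*

1. *The sum $\sum_kw^kr_k$ is finite and $J_k$ converges. In particular, $r_k=o(w^{-k})$, so $r_k\to0$ R-linearly.*
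2. *The residual $r_k$ converges to a limit that is at least $a^{-2}$.*

*Case 1 holds if and only if $\Phi_k<a^{-2}$ for some $k$, and so it holds if $r_0<a^{-2}$. It also holds whenever all $c_j\ge0$.*

*Proof.* Taking $Y=X_k$ in (3) gives

$$\Phi_{k+1}\le r_k+w^{-k-1}(J_k-J_0)\le\Phi_k.$$

Since $J_k$ is bounded, $r_k$ converges to $r_\infty=\inf_k\Phi_k$.

By (4), $e(x_k)\le qr_k$, so (7) supplies $y\in\Omega$ with $\|y-x_k\|\le ar_k$. Since $V_k^Tx_k=0$, we have $\|V_k^Ty\|^2\le a^2r_k^2$. Since $\|x_k\|\le R$ and $r_k\le R^2$, we also have

$$y^TQ_0y\le J_k+qr_k+q\|y-x_k\|\,\|y+x_k\|\le J_k+br_k.$$

Taking $Y=yy^T$ in (3) therefore gives

$$J_{k+1}+w^{k+1}r_{k+1}\le J_k+br_k+a^2w^{k+1}r_k^2.\tag{8}$$

Divide by $w^{k+1}$ and let $k\to\infty$. The result is $r_\infty\le a^2r_\infty^2$, so either $r_\infty=0$ or $r_\infty\ge a^{-2}$.

If $r_\infty=0$, the right side of (8) is eventually at most $J_k+\frac12w^kr_k$. From then on, $J_k+w^kr_k$ decreases by at least $\frac12w^kr_k$ at each step. It is bounded below by $J_0$, so $\sum_kw^kr_k<\infty$ and $J_k$ converges.

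Finally, if all $c_j\ge0$, then $Y=0$ is allowed in (3). This gives $w^kr_k\le-J_0$ for $k\ge1$, and hence $r_\infty=0$. ∎

The last step uses neither assumption. Thus $r_k=O(w^{-k})$ whenever the origin is feasible and the iterates exist.

The next proposition replaces (O).

**Proposition 6.** *Suppose that $r_k=o(w^{-k})$ and that $\langle Q,X_k\rangle\to c\ne0$ for some symmetric $Q$. Then $X_k\to x^*x^{*T}$ for a nonzero $x^*\in\Omega$. Moreover, $x^*$ minimizes $x^TQ_0x$ over the feasible points of the line $\mathbb Rx^*$.*

*Proof.* By (4), $x_k^TQx_k\to c$, so $\|x_k\|$ is eventually bounded away from zero. Choose signs so that $v_{k+1}^Tv_k\ge0$. Since $x_{k+1}x_{k+1}^T\preceq X_{k+1}$,

$$\|v_{k+1}-v_k\|^2\le2\|V_k^Tv_{k+1}\|^2\le\frac{2r_{k+1}}{\|x_{k+1}\|^2}=o(w^{-k}).$$

Hence $v_k$ converges to a unit vector $v$, with $\|v-v_k\|^2=o(w^{-k})$.

Now $\|x_k\|^2\,v_k^TQv_k\to c\ne0$, and $\|x_k\|\le R$ by Assumption 3, which remains in force. So $v^TQv\ne0$ and $\|x_k\|^2\to c/(v^TQv)$. Thus $x_k$ has a nonzero limit $x^*$. By (4), $X_k\to x^*x^{*T}\in\mathcal C$.

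For $y\in\Omega\cap\mathbb Rv$, inequality (3) gives

$$J_{k+1}\le y^TQ_0y+w^{k+1}\|y\|^2\|v-v_k\|^2=y^TQ_0y+o(1).$$

Passing to the limit proves the last assertion. ∎

In case 1 of Proposition 5, the condition on $Q$ holds if $\lim J_k\ne0$. It also holds for every problem homogenized by $t^2=1$. It cannot be omitted: for $Q_0=0$ and the single constraint $\|x\|^2\le1$, every sequence $X_k=\alpha_ke_1e_1^T$ with $0<\alpha_k\le1$ is an IRM sequence.

Optimality on the line $\mathbb Rx^*$ means optimality in (2) with the eigenvectors fixed and $r=0$. The proof of (O) in [1] passes from optimality for fixed eigenvectors to local optimality. Proposition 2 shows that this step fails, and §V-A shows that even stationarity can fail. Stationarity is restored if the weight stops growing, in analogy with the fixed weight result of [8].

**Proposition 7.** *In case 1 of Proposition 5, choose $K$ so large that $\theta=a^2\Phi_K+bw^{-K}<1$, and use the weight $W=w^K$ in all later iterations. Then $\sum_kr_k<\infty$, and every cluster point of $(x_k)$ is a KKT point of (1).*

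*Proof.* Repeat the two substitutions of Proposition 5 with weight $W$. The first shows that $r_k+(J_k-J_0)/W$ is nonincreasing for $k\ge K$, so $r_k\le\Phi_K$. The second then gives

$$J_{k+1}+Wr_{k+1}\le J_k+\theta Wr_k.$$

Hence $\sum_kr_k<\infty$ and $J_k$ converges. By (4), any cluster point $\bar x$ is feasible and has value $\lim J_k$. Taking $Y=yy^T$ in (3) and using $\|V_k^Ty\|\le\|y-x_k\|$ yields

$$\bar x^TQ_0\bar x\le y^TQ_0y+W\|y-\bar x\|^2\qquad\text{for all }y\in\Omega.\tag{9}$$

Let $d$ satisfy $d^TQ_j\bar x\le0$ for every active constraint $j$, so that $e(\bar x+\tau d)=O(\tau^2)$ as $\tau\downarrow0$. We fix $R$ in Assumptions 3 and 4 strictly larger than $\max_{x\in\Omega}\|x\|$ for this proposition, so that (7) applies near $\bar x$. It gives feasible points $y=\bar x+\tau d+O(\tau^2)$. Substitution in (9) shows that $d^TQ_0\bar x\ge0$, and Farkas' lemma supplies the multipliers. ∎

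## IV. THE EXTENDED UZAWA ALGORITHM FOR CONVEX OPTIMIZATION

The inner solver of [1] addresses the problem

$$\min_{x\in\mathbb R^n}f_0(x)\quad\text{s.t.}\quad\mathcal F(x)\preceq0,\tag{10}$$

where $\mathcal F$ is block diagonal, with convex scalar blocks and affine symmetric blocks. Let $\mathcal L(x,S)=f_0(x)+\langle S,\mathcal F(x)\rangle$. Starting from $S_0=0$, the algorithm computes

$$x_h=\arg\min_x\mathcal L(x,S_{h-1}),\qquad S_h=[S_{h-1}+\delta_h\mathcal F(x_h)]_+,\tag{11}$$

where $[\cdot]_+$ sets negative eigenvalues to zero.

**Assumption 8.** The function $f_0-\frac\xi2\|\cdot\|^2$ is convex for some $\xi>0$, and $\mathcal F$ is Lipschitz with constant $L>0$.

The proof of [1, Prop. 7], which follows [9], tracks the distance to an optimal multiplier. It uses strong duality, derivatives and a separate fixed point lemma. The proof below tracks the dual value and needs none of these. Both the ascent estimate and the control of primal error by dual error are standard for dual gradient methods [10], [11]. Uzawa's method with degenerate constraints is also studied in [12], and no priority is claimed for removing the multiplier hypothesis.

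**Proposition 9.** *Suppose that (10) is feasible, Assumption 8 holds, and $0<\inf\delta_h\le\sup\delta_h<2\xi/L^2$. Then $x_h$ converges to the unique minimizer $x^*$ of (10).*

*Proof.* Put $d_h=\mathcal L(x_h,S_{h-1})$ and $D_h=S_h-S_{h-1}$. Strong convexity gives the existence and uniqueness of $x^*$ and $x_h$, together with

$$\mathcal L(x,S_{h-1})\ge d_h+\tfrac\xi2\|x-x_h\|^2.\tag{12}$$

At $x=x^*$ this yields $\frac\xi2\|x^*-x_h\|^2\le f_0(x^*)-d_h$. It suffices to show that $d_h\to f_0(x^*)$.

By the definition of $[\cdot]_+$,

$$\delta_h\mathcal F(x_h)=D_h-N_h,\qquad N_h\succeq0,\qquad\langle S_h,N_h\rangle=0.\tag{13}$$

Hence $\delta_h\langle D_h,\mathcal F(x_h)\rangle=\|D_h\|^2+\langle S_{h-1},N_h\rangle\ge\|D_h\|^2$. With $\rho=\|x_{h+1}-x_h\|$, inequality (12) gives

$$\begin{aligned}d_{h+1}&=\mathcal L(x_{h+1},S_{h-1})+\langle D_h,\mathcal F(x_{h+1})\rangle\\&\ge d_h+\frac\xi2\rho^2+\frac{\|D_h\|^2}{\delta_h}-L\rho\|D_h\|\ \ge\ d_h+\Big(\frac1{\delta_h}-\frac{L^2}{2\xi}\Big)\|D_h\|^2.\end{aligned}$$

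Thus $d_h$ increases to some $d\le f_0(x^*)$, $D_h\to0$, and $(x_h)$ is bounded. By (13), every cluster point of $(x_h)$ is feasible, and

$$d_h=f_0(x_h)+\langle S_h,D_h\rangle/\delta_h+o(1).$$

Finally, $2\langle S_h,D_h\rangle\ge\|S_h\|^2-\|S_{h-1}\|^2$. This forces $\limsup\langle S_h,D_h\rangle\ge0$, since otherwise $\|S_h\|^2\to-\infty$. Pass to a subsequence that realizes this upper limit and along which $x_h\to\bar x$. Then $d\ge f_0(\bar x)\ge f_0(x^*)$. ∎

## V. EXAMPLES

### A. A Limit That Is Not Stationary

Fix $w>1$ and choose $0<\eta\le1/5$ with $1+\eta^2<w$. Let

$$P=\prod_{i\ge1}\big(1-(1+\eta^2)w^{-i}\big)^{-1}<\infty,$$

and consider (6) with $0<\gamma\le\eta/P$. As shown in Proposition 2, $v_0$ is parallel to $(1,\tau_0)$ with $\tau_0=0$.

Suppose that $v_{k-1}$ is parallel to $(1,\tau_{k-1})$ and that $\tau_0,\dots,\tau_{k-1}\in[0,\eta]$. Put $W_k=w^k/(1+\tau_{k-1}^2)>1$. The objective of the $k$th subproblem is the lifting of the quadratic form

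$$-2s^2-t^2-2\gamma st+W_k(t-\tau_{k-1}s)^2=(W_k-1)(t-\tau_ks)^2-\beta_ks^2,$$

where completing the square gives

$$\tau_k+\gamma=\frac{\tau_{k-1}+\gamma}{1-1/W_k}\le\gamma P\le\eta.$$

The form is negative at $(1,\tau_{k-1})$, so $\beta_k>0$. Its unique minimizer over $\{X\succeq0:X_{11}\le2\}$ is therefore $2(1,\tau_k)^T(1,\tau_k)$. This matrix lies in $\mathcal C$ because $2(1+\eta)^2<3$, so it equals $X_k$.

By induction, $\tau_k$ increases to some $\tau_\infty\le\eta$, and the limit point is $\sqrt2(1,\tau_\infty)$. Only the constraint $s^2\le2$ is active there. The derivative of the objective in $t$ is $-2\sqrt2(\tau_\infty+\gamma)\ne0$, so the limit is not a KKT point.

### B. The Role of the Error Bound

Take $Q_0=0$ and three variables constrained by $s^2+t^2=1$, $sz=tz=0$ and $z^2=t^2$. Then $\mathcal C$ consists of the matrices $\operatorname{diag}(Y,Y_{22})$, where $Y$ is a $2\times2$ positive semidefinite matrix of trace one. Any of them may serve as $X_0$.

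Suppose that the current iterate has $Y=u_\phi u_\phi^T$, where $u_\phi=(\cos\phi,\sin\phi)^T$ and $0<\phi<\pi/2$. With $p=(-\sin\phi,\cos\phi)^T$, the next subproblem minimizes

$$\max\{p^TYp,\ Y_{22}\}\ \ge\ \tfrac12\langle Y,\ pp^T+e_2e_2^T\rangle\ \ge\ \tfrac12(1-\cos\phi).$$

Equality holds throughout exactly for $Y=u_{\phi/2}u_{\phi/2}^T$. Hence $r_k=\sin^2(2^{-k}\phi_0)$. This tends to zero, but it is not $o(w^{-k})$ when $w\ge4$. Assumption 4 therefore cannot be deleted from Proposition 5.

## VI. CONCLUSIONS

Feasibility of the subproblems guarantees neither a rank one limit nor local optimality for IRM. Under boundedness and an error bound, two substitutions into the subproblem characterize when the residual vanishes and show that it then vanishes linearly. Under a normalization condition the iterates then converge to a feasible point that is optimal on its own line, and capping the weight gives stationary cluster points. The extended Uzawa theorem holds as stated, and it remains true without differentiability or an optimal multiplier.
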